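# A Short Proof of Top-k Consistency for Listwise Ranking Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the statistical consistency of listwise ranking methods when only the first k positions of a list matter. Xia, Liu and Li showed that every top-k subgroup order sensitive surrogate loss is consistent with the top-k true loss, provided that the probability space is order preserving on a suitable family of object pairs. We give a shorter, self-contained proof of their theorem. The original proof excludes inverted scores and tied scores by two separate arguments. We lower one score slightly before exchanging two objects, after which one chain of inequalities excludes both. The Bayes ranker is then identified without a sorting procedure. The same idea also gives an explicit guarantee for approximate minimizers of the top-k likelihood loss.

## 1 Introduction

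Listwise methods such as ListNet [3] and ListMLE [8] learn to rank by minimizing a surrogate loss defined on whole lists of objects. A basic question about such a method is whether its optimal scores, once sorted, give the best possible ranking.

The question was studied in [8] for the 0-1 loss on permutations. Xia, Liu and Li [7] extended the analysis to a true loss that looks only at the top k positions, and their main theorem (Theorem 8 of [7]) gives sufficient conditions for consistency. Related results are available for other true losses, including discounted cumulative gain [1, 2] and weighted pairwise disagreement [5]. For the top-k theorem itself, we know of no earlier proof simpler than that of [7].

That proof first shows that the loss is constant on top-k subgroups, and uses an exchange identity to exclude inverted scores. It then takes three further steps:

- a proposition comparing the partial derivatives of the loss at tied scores;
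- a second identity, obtained by subtracting two stationarity equations and regrouping, whose signs exclude ties;
- a position-by-position transposition procedure that finds the most probable subgroup.

We show that all three steps can be dropped. A small perturbation turns a tie into an inversion at no first-order cost in risk, so the first identity already excludes ties. Moreover, when subgroups are written as vectors, a most probable subgroup visibly obeys the same pairwise order as the optimal scores.

The ingredients that we keep are not new. Constancy on subgroups and the exchange identity are from [7], and are proved again below. Exchange arguments for surrogate risks were used earlier in [8] and by Zhang [9], and the identity for k = 1 also appears as Lemma 4.2 of [6]. Pairing terms under a transposition is classical in the theory of functions decreasing in transposition [4]. Our contribution is the perturbed comparison (4) and the resulting shorter proof.

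Section 2 recalls the framework. Section 3 proves the theorem, discusses the score domain, and treats the likelihood loss. Section 4 concludes.

## 2 Top-k ranking framework

We recall the setting of [7] and introduce a vector notation for it.

### 2.1 True loss and surrogate loss

Fix an input consisting of objects $1,\dots,n$, where $n\ge2$, and fix $1\le k\le n$. A permutation $y$ places object $y(t)$ at position $t$. Let $P(y)$ be the conditional probability that $y$ is the ground truth.

A *top-k subgroup* is the set of all permutations with given first $k$ entries. The *top-k true loss* is 0 if the prediction and the ground truth lie in the same subgroup, and 1 otherwise. The conditional risk of a prediction is therefore one minus the probability of its subgroup. Thus the *top-k Bayes rankings* are the members of the most probable subgroups.

For a surrogate loss $\phi$ and a score vector $\mathbf g\in\Omega\subset\mathbb R^n$, the conditional surrogate risk is

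$$Q(\mathbf g)=\sum_y P(y)\,\phi(\mathbf g,y).\tag{1}$$

As in [7], $\phi$ is *consistent* with the top-k true loss if sorting any minimizer of $Q$ in decreasing order yields a top-k Bayes ranking.

Throughout, $\Omega$ is closed under exchanges of coordinates, and minimizers are understood to be interior points of $\Omega$. Both conventions are automatic for $\Omega=\mathbb R^n$. Both are also implicit in [7], which exchanges the coordinates of a minimizer and sets the derivatives of $Q$ to zero there. We return to them in Section 3.2.

### 2.2 Subgroups as vectors

Define the *grade vector* $a=a(y)$ of a permutation by

$$a_{y(t)}=\max(k+1-t,\,0).\tag{2}$$

The grade vectors are the rearrangements of $(k,k-1,\dots,1,0,\dots,0)$, and they correspond one-to-one to the top-k subgroups. We write $p_a$ for the probability of the subgroup with grade vector $a$.

Given distinct objects $i$ and $j$, let $\sigma$ exchange these two objects in a permutation, and these two coordinates in a vector. Then $a(\sigma y)=\sigma a(y)$, and:

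- $a_i(y)=a_j(y)$ means that $y$ and $\sigma y$ lie in the same subgroup;
- $a_i(y)>a_j(y)$ means that they lie in different subgroups and $y$ ranks $i$ before $j$.

## 3 Theoretical analysis

Section 3.1 contains the complete proof of the main theorem. The two subsections after it are supplementary.

### 3.1 Statistical consistency

The following are Definitions 3 and 4 of [7] in our notation. We write $\partial_i$ for $\partial/\partial g_i$, write $\mathbf e_i$ for the $i$-th unit vector, and put

$$\Delta_y(\mathbf g)=\phi(\mathbf g,y)-\phi(\mathbf g,\sigma y).$$

**Definition 1.** *The top-k subgroup probability space is order preserving with respect to $(i,j)$ if $p_a>p_{\sigma a}$ whenever $a_i>a_j$.*

**Definition 2.** *A non-negative differentiable loss $\phi$ is top-k subgroup order sensitive on $\Omega$ if the following hold for all $i\ne j$ and $\mathbf g\in\Omega$.*

*(C1) $\phi(\sigma\mathbf g,\sigma y)=\phi(\mathbf g,y)$ for all $y$.*

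*(C2) If $g_i<g_j$, then $\Delta_y(\mathbf g)\ge0$ for all $y$ with $a_i(y)>a_j(y)$, strictly for at least one such $y$, and $\Delta_y(\mathbf g)=0$ for all $y$ with $a_i(y)=a_j(y)$.*

*(C3) If $g_i=g_j$, then $\partial_i\Delta_y(\mathbf g)<0$ for at least one $y$ with $a_i(y)>a_j(y)$.*

We first record how the risk changes when two scores are exchanged.

**Proposition 3.** *A top-k subgroup order sensitive loss depends on $y$ only through $a(y)$, so we may write $\phi(\mathbf u,a)$ and $\Delta_a(\mathbf u)$. For all $i\neq j$ and $\mathbf u\in\Omega$,*

$$Q(\mathbf u)-Q(\sigma\mathbf u)=\sum_{a:\,a_i>a_j}(p_a-p_{\sigma a})\,\Delta_a(\mathbf u).\tag{3}$$

*Proof.* Exchanging two objects outside the top $k$ positions of $y$ leaves the loss unchanged, by (C1) if their scores are equal and by (C2) otherwise. Such exchanges connect any two members of a subgroup, which proves the first claim.

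By (C1), $Q(\mathbf u)-Q(\sigma\mathbf u)=\sum_a p_a\Delta_a(\mathbf u)$. Since $\Delta_{\sigma a}=-\Delta_a$, the terms with $a=\sigma a$ vanish, and the others pair up to give (3). □

The next theorem is the central step. To compare a minimizer with a competitor, we first lower the score of $i$ and only then exchange $i$ and $j$.

**Theorem 4.** *Let $\phi$ be top-k subgroup order sensitive on $\Omega$, and let the probability space be order preserving with respect to $(i,j)$. Then every minimizer $\mathbf g$ of $Q$ has $g_i>g_j$.*

*Proof.* Suppose $g_i\le g_j$, and let $\mathbf u=\mathbf g-\epsilon\mathbf e_i\in\Omega$ for small $\epsilon>0$. Then $u_i<u_j$, so every term in (3) is non-negative. Hence, for every $a$ with $a_i>a_j$,

$$0\le(p_a-p_{\sigma a})\,\Delta_a(\mathbf u)\le Q(\mathbf u)-Q(\sigma\mathbf u)\le Q(\mathbf u)-Q(\mathbf g)=o(\epsilon).\tag{4}$$

The last two steps hold because $\mathbf g$ is a minimizer, so that $Q(\sigma\mathbf u)\ge Q(\mathbf g)$ and $\partial_iQ(\mathbf g)=0$.

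As $p_a>p_{\sigma a}$, we get $\Delta_a(\mathbf g-\epsilon\mathbf e_i)=o(\epsilon)$. That is, $\Delta_a(\mathbf g)=\partial_i\Delta_a(\mathbf g)=0$ for every such $a$. This contradicts (C2) if $g_i<g_j$, and (C3) if $g_i=g_j$. □

We can now prove the main theorem, which is Theorem 8 of [7].

**Theorem 5.** *Let $\phi$ be top-k subgroup order sensitive on $\Omega$, and let $j_1,\dots,j_n$ be an enumeration of the objects. Suppose that the top-k subgroup probability space is order preserving with respect to the $n-1$ pairs*

$$(j_t,j_{t+1})\quad\text{for }1\le t\le\min(k,n-1),\qquad (j_{k+s_t},j_{k+t})\quad\text{for }2\le t\le n-k,$$

*where the $s_t$ are integers with $0\le s_t<t$. Then $\phi$ is consistent with the top-k true loss.*

*Proof.* Let $\mathbf g$ minimize $Q$ and let $a$ maximize $p_a$. For each listed pair $(i,j)$, Theorem 4 gives $g_i>g_j$. Also $a_i\ge a_j$, since otherwise $p_{\sigma a}>p_a$.

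The listed pairs form a chain from $j_1$ to $j_k$, and because $0\le s_t<t$, they lead from $j_k$ to each remaining object. Therefore

$$g_{j_1}>\dots>g_{j_k}>g_{j_m},\qquad a_{j_1}\ge\dots\ge a_{j_k}\ge a_{j_m}\qquad\text{for all }m>k,$$

where the terms involving $j_m$ are absent if $k=n$. Since $a$ is a rearrangement of $(k,\dots,1,0,\dots,0)$, the second chain shows that its subgroup consists of the permutations beginning with $j_1,\dots,j_k$. By the first chain, sorting $\mathbf g$ gives such a permutation. □

### 3.2 Consistency with respect to the score domain

The restriction to interior minimizers is needed only for ties, since for $g_i<g_j$ one can take $\mathbf u=\mathbf g$ in (3). For ties it cannot simply be omitted, as the following example shows.

Take $k=1$ and $\phi(\mathbf g,y)=e^{-g_{y(1)}}$. Then $\Delta_a(\mathbf g)=e^{-g_i}-e^{-g_j}$ whenever $a_i>a_j$, and Definition 2 is satisfied. Give the $n$ subgroups distinct positive probabilities, so that the order preserving hypothesis holds. On $\Omega=[0,1]^n$, the only minimizer is the boundary point $(1,\dots,1)$, which ties all objects.

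A footnote in [7] also mentions infinite scores. If $\phi$ is real-valued and satisfies Definition 2 at such points too, with derivatives taken in the finite coordinates, then the proof of Theorem 4 applies unless $g_i=g_j=\pm\infty$. In that case (C3) has no meaning, and such ties do occur: the loss above is minimized over extended scores at $(+\infty,\dots,+\infty)$.

### 3.3 Likelihood loss

For a concrete loss, the perturbation can be given a definite size, and no minimizer needs to exist. We illustrate this with the top-k likelihood loss of [7] on $\Omega=\mathbb R^n$:

$$\phi(\mathbf g,y)=\sum_{t=1}^k\Big(\log\sum_{s=t}^n e^{g_{y(s)}}-g_{y(t)}\Big).\tag{5}$$

**Proposition 6.** *Let the probability space be as in Theorem 5. Let $\delta>0$ be the least value of $p_a-p_{\sigma a}$ over the listed pairs $(i,j)$ and all $a$ with $a_i>a_j$. For the loss (5), sorting any $\mathbf g$ with*

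$$Q(\mathbf g)-\inf Q<\frac{\delta^2}{2k}$$

*yields a top-k Bayes ranking.*

*Proof.* The loss satisfies (C1) and depends on $y$ only through $a(y)$, so (3) holds.

Let $u_i<u_j$ and $a_i(y)>a_j(y)$. At the scores $\mathbf u$, replacing $y$ by $\sigma y$ increases none of the inner sums in (5) and does not decrease $\sum_{t\le k}u_{y(t)}$. Thus $\Delta_y(\mathbf u)\ge0$. If $y$ places $i$ at position $\min(k,n-1)$ and $j$ directly after it, then $\Delta_y(\mathbf u)=u_j-u_i$.

Put $E=Q-\inf Q\ge0$, and suppose that $g_i\le g_j$ for a listed pair. Applying (3) at $\mathbf u=\mathbf g-\epsilon\mathbf e_i$ gives $E(\mathbf g-\epsilon\mathbf e_i)\ge\delta\epsilon$ for all $\epsilon>0$. The second derivative in $g_i$ of each logarithm in (5) has the form $q(1-q)$ with $q\in[0,1]$, so $\partial_i^2E\le k/4$. Consequently

$$\delta\epsilon\le E(\mathbf g-\epsilon\mathbf e_i)+E(\mathbf g+\epsilon\mathbf e_i)\le2E(\mathbf g)+\frac{k\epsilon^2}{4}.$$

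Taking $\epsilon=2\delta/k$ gives $E(\mathbf g)\ge\delta^2/(2k)$, contrary to assumption. So $g_i>g_j$ for all listed pairs, and the proof of Theorem 5 gives the conclusion. □

## 4 Conclusion

We have proved the top-k consistency theorem of Xia, Liu and Li from one exchange identity, applied at a slightly perturbed score vector. The proof needs no separate comparison of derivatives, no second identity and no sorting procedure. For the likelihood loss, the same perturbation also controls approximate minimizers.

Two questions are left for future work: (1) whether similar bounds hold for the modified cosine and cross entropy losses of [7], and (2) whether the dependence on $k$ in Proposition 6 can be improved.

## References

[1] D. Buffoni, C. Calauzènes, P. Gallinari, and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. In *Proc. of ICML'11*, 2011.

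[2] C. Calauzènes, N. Usunier, and P. Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning*, 93, 2013.

[3] Z. Cao, T. Qin, T.-Y. Liu, M.-F. Tsai, and H. Li. Learning to rank: From pairwise approach to listwise approach. In *Proc. of ICML'07*, pages 129–136, 2007.

[4] M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5:722–733, 1977.

[5] Y. Lan, J. Guo, X. Cheng, and T.-Y. Liu. Statistical consistency of ranking methods in a rank-differentiable probability space. In *Advances in Neural Information Processing Systems 25*, pages 1232–1240, 2012.

[6] Y. Wang and C. D. Scott. On classification-calibration of Gamma-Phi losses. arXiv:2302.07321, 2023.

[7] F. Xia, T.-Y. Liu, and H. Li. Top-k consistency of learning to rank methods. Technical Report MSR-TR-2009-139, Microsoft Research, 2009. Conference version: Statistical consistency of top-k ranking. In *Advances in Neural Information Processing Systems 22*, pages 2098–2106, 2009. Statement numbers refer to the technical report.

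[8] F. Xia, T.-Y. Liu, J. Wang, W. Zhang, and H. Li. Listwise approach to learning to rank: Theory and algorithm. In *Proc. of ICML'08*, pages 1192–1199, 2008.

[9] T. Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5:1225–1251, 2004.
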